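# A criterion for finitely many policy jumps in stochastic discrete-continuous dynamic programs with one fast-adjusting stock

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the policy function of an infinite horizon discrete-continuous problem has finitely many jumps. The problems have one continuous stock, finite Markov shocks and discount factor $\beta$. Let $n$ be the growth rate of the number of shock paths, and let $\lambda$ be the rate at which the stock forgets its initial value when discrete choices are held fixed. Suppose that $n\lambda<1$ and that payoffs are smooth, with a positive cross-derivative in the current and next stock. We prove that, for almost every payoff, there are finitely many jumps if and only if, for some $k$, the probability-weighted number of optimal $k$-period choice sequences is below $\beta^{-k}$. The policy need not be monotone. The condition always holds if the discrete choice can change only a bounded number of times, and it holds almost surely if there are no shocks. For supermodular problems with a binary choice, we bound the number of jumps, integrated over the cost of that choice, by a multiple of $1/(1-n\lambda)$. In this second class the threshold $n\lambda=1$ is exact.

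**Key Words:** dynamic programming, discrete-continuous choice, policy discontinuities, upper envelope, genericity

## 1 Introduction

Discrete choices put kinks in a value function, and expectations carry those kinks back to earlier periods. Each inherited kink can cause a jump in the continuous policy. Algorithms built on the endogenous grid method have to locate these jumps (Fella, 2014; Iskhakov et al., 2017). The guarantee that Dobrescu and Shanker (2022) give for their fast upper-envelope scan requires jump sizes to be bounded away from zero, which is true when the jumps are finite in number. They leave open the problem of finding conditions for finiteness over an infinite horizon.

Two forces compete. A kink tomorrow can be reached through any of $n$ shocks, so it has up to $n$ descendants today. But the optimal stock responds to its lagged value with a slope of about $\lambda$, so each shock reaches only part of the state space. This suggests a branching process with mean $n\lambda$. It is not a proof, because kinks merge, and a switch planned for one contingency moves the stock in all the others.

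Our main result, Theorem 1, covers smooth problems with one stock, a positive cross-derivative and $n\lambda<1$. For almost every payoff, finiteness of the jumps is equivalent to one inequality about the first $k$ periods, for some $k$. If the inequality fails for every $k$, there are at least $\beta^{-k}$ optimal $k$-period plans, so slower unbounded growth has probability zero. Proposition 1 verifies the inequality when the number of switches is bounded, and for almost every payoff when there are no shocks. It also shows that the inequality survives small changes in the payoff. No monotonicity across discrete choices is assumed.

Theorem 2 treats supermodular problems with a binary choice and allows joint constraints on the current and next stock. If $n\lambda<1$, there are finitely many jumps for almost every value of a single cost parameter. An example in this class with $n\lambda=1$ has infinitely many jumps for almost every cost in an interval.

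The proof of Theorem 1 has three steps. We first construct, near a given non-monotone problem, a change of payoff under which the value function has increasing differences. In that direction, a given kink that originates $k$ periods ahead exists only for a parameter set of length $O(\lambda^k)$. We then use this bound repeatedly to lower the growth rate of the number of optimal paths, until only finitely many plans remain.

We use several known ideas. That optimal choices avoid kinks is due to Clausen and Strub (2020), and the lattice arguments follow Topkis (1978). Obtaining generic uniqueness from convexity in the payoff is familiar from Mañé (1996). The linear algebra in Claim 3 is a weighted analogue of the link between lap growth and the kneading determinant in Milnor and Thurston (1988).

The closest finiteness results we know are deterministic. Nogueira et al. (2014) prove that piecewise contractions of an interval are asymptotically periodic for almost every placement of exogenous thresholds. Contreras (2016) and Gao et al. (2025) prove that optimal orbits of expanding maps are typically periodic. Lopes and Oliveira (2014) obtain finitely many pieces in a discounted problem without continuous choice, under twist and combinatorial conditions. Cordiano et al. (2026) give a sufficient condition in piecewise affine control. In stochastic problems, Sondik (1978) studies a related finiteness property under partial observation, while Fischer and Christensen (2019) find dense kinks in stopping problems. Here the thresholds are endogenous and the stock is chosen before the shock is seen.

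Section 2 presents three applications. Section 3 states the general problem and proves the results. Section 4 concludes.

## 2 Illustrative applications

### 2.1 Application 1: Capacity choice with limited switching

#### 2.1.1 Model environment

A firm has capacity $x\in[0,1]$ and faces an $n$-state Markov demand shock. Each period it picks an operating mode $d$ from a finite set, and next period's capacity $y$. It may change mode at most $r$ times, so $r=1$ is the analogue of a retirement decision. The discrete state $z$ records the shock, the last mode and the number of changes made. Profit is

$$F(z,d,x,y)=p(z,d)\,x-\tfrac{\alpha}{2}x^2-\tfrac{\kappa}{2}(y-x)^2-c(z,d),\qquad \alpha,\kappa>0. \tag{1}$$

The numbers $p(z,d)$ and $c(z,d)$ are arbitrary.

#### 2.1.2 The Euler equation and the number of jumps

With the discrete choices fixed, the stable root $\lambda_0\in(0,1)$ of the Euler equation solves

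$$\kappa(1-\lambda_0)(1-\beta\lambda_0)=\alpha\beta\lambda_0 .$$

By Remark 1 below, our assumptions hold for any $\lambda\in(\lambda_0,1)$ and all payoffs close enough to (1) in $C^2$. Suppose $n\lambda_0<1$. Theorem 1 and Proposition 1 then show that almost every small perturbation of (1), in the sense of Section 3.1, has finitely many jumps. With two shocks and $\beta=0.95$, it is enough that $\alpha/\kappa\ge0.56$.

### 2.2 Application 2: Capacity choice with unlimited switching

Now let the firm switch as often as it likes, with switching costs included in $c$. Without shocks, almost every small perturbation of (1) has finitely many jumps, whatever $\alpha$ and $\kappa$ are.

Fix such a perturbation and add an $n$-state shock that does not yet affect profit. The inequality in Theorem 1 still holds, and it continues to hold when the shock has a small enough effect. If $n\lambda<1$, finiteness is therefore typical under small shocks as well. For large shocks, Theorem 1 reduces the question to checking the inequality.

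### 2.3 Application 3: A problem at the threshold

#### 2.3.1 Model environment

Fix an integer $n\ge2$. The discrete states are $*,0,\dots,n-1$, and the next one is always uniform on $\{0,\dots,n-1\}$. In every state the agent chooses $d\in\{0,1\}$ and earns $d(x-\delta)$, where $x\in[0,1]$. In state $i\ne *$ the stock moves to $y=(x+i)/n$. In state $*$ the agent chooses $y\in[0,1]$ at a cost of $2(y-x)^2$.

If the discrete choices are fixed, even at fractional values, the continuation payoff is affine in $y$. Hence $x_1$ is 1-Lipschitz in $x_0$, and $x_t$ is $n^{1-t}$-Lipschitz. The problem meets every hypothesis of Theorem 2 with $\lambda=1/n$, except that $n\lambda=1$.

#### 2.3.2 The number of jumps

For $\delta\in(0,1)$, the continuation value in state $*$ is

$$W(y)=\sum_{t\ge0}\Big(\frac{\beta}{n}\Big)^t\sum_{j=0}^{n^t-1}\Big(\frac{y+j}{n^t}-\delta\Big)^+ .$$

This function is convex with slopes in $[0,2]$. It has a kink at every nonzero fractional part of $n^t\delta$. Almost every $\delta$ is normal in base $n$, and for such $\delta$ the kinks are dense.

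For $x\in(0,\frac12)$, any optimal $y$ lies in $[x,x+\frac12]$ and is therefore interior. An interior maximizer cannot be a kink of $W$, and it satisfies $x=y-\beta W'(y)/4$. Different values of $x$ thus give different values of $y$. On an interval without jumps, the policy would be continuous and injective, so its range would contain a kink, which is impossible. Hence, for almost every $\delta\in(0,1)$, the jumps in state $*$ are dense in $(0,\frac12)$.

## 3 Theoretical foundations

### 3.1 The general problem

Let $X=[0,1]$ and $\beta\in(0,1)$. A state is a pair $(z,x)$, with $z$ in a finite set $Z$ and $x\in X$. An action is a pair $(d,y)$, with $d$ in a finite nonempty set $D(z)$ and $y\in X$. The Bellman equation is

$$V(z,x)=\max_{d,y}\Big\{F(z,d,x,y)+\beta\sum_{z'}P(z'\mid z,d)\,V(z',y)\Big\}. \tag{2}$$

The discrete state can record past choices as well as shocks.

A *strategy* from $z_0$ assigns an action $(d_t,x_{t+1})$ to each history $(z_0,\dots,z_t)$. Histories of probability zero are ignored throughout. A *plan* is the discrete part of a strategy. We call a plan optimal if it belongs to a strategy that is optimal from some initial state.

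**Definition 1** *A jump is a state at which the optimal action is not unique. A string $(z_0,d_0,\dots,z_{k-1},d_{k-1},z_k)$ has weight $\prod_{t<k}P(z_{t+1}\mid z_t,d_t)$. We write $\Lambda_k$ for the total weight of the strings that occur under some optimal strategy from some initial state.*

With exogenous shocks, $\Lambda_k$ counts the optimal choice sequences along a shock path, averages over paths and sums over $z_0$. It is at most the number of optimal $k$-period plans.

To define "almost every payoff" we use a random series, as in Gao et al. (2025). Let $\varphi_1,\varphi_2,\dots$ list nonzero multiples of all the functions $\mathbb 1\{(z,d)=(\bar z,\bar d)\}\,x^py^q$, scaled so that $\sum_i\|\varphi_i\|_{C^2}<\infty$. This sum may be as small as we like. Set

$$F^\theta=F+\sum_i\theta_i\varphi_i,\qquad \theta\in\Theta=[-1,1]^{\mathbb N}.$$

We give $\Theta$ the product topology and the product uniform measure $\mathbb P$. The following assumptions hold for all $\theta$, with common constants $b>0$, $K\ge1$, $n\ge1$ and $\lambda\in(0,1)$.

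**Assumption 1** *$F^\theta$ is $C^2$ in $(x,y)$, and $0<F^\theta_{xy}\le b$.*

**Assumption 2** *Under any plan, at most $Kn^k$ histories $(z_0,\dots,z_k)$ have positive probability.*

**Assumption 3** *Fix a plan, and confine the stock chosen after each history to any nonempty closed subinterval of $X$. The best choice of stocks is then unique for each $x_0$, and $x_t$ is $K\lambda^t$-Lipschitz in $x_0$ along every history.*

**Remark 1** A dominant diagonal condition, of the kind used by Araujo and Scheinkman (1977), implies Assumption 3. Suppose that $F^\theta_{xx}\le-a_1$ and $F^\theta_{yy}\le-a_2$, with

$$a:=a_2+\beta a_1\ \ge\ b\,(\lambda^{-1}+\beta\lambda).$$

Given the other stocks, each $x_t$ maximizes an $a$-strongly concave function on an interval. Let $e_t$ be the largest date-$t$ difference between two solutions. Then $ae_t\le b(e_{t-1}+\beta e_{t+1})$ for $t\ge1$. The bounded sequence $e_t-\lambda^te_0$ satisfies the same inequality and vanishes at $t=0$. Since $a>b(1+\beta)$, its supremum cannot be positive. Hence $e_t\le\lambda^te_0$.

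For a strategy $\mathbf a$, let $m_i(\mathbf a,x_0)$ be the expected discounted sum of $\varphi_i$. We use three standard facts.

- **(F1)** Strategies form a compact set under pointwise convergence. Limits of optimal strategies are optimal when the initial state converges and the payoff converges uniformly. In particular, the policy is continuous away from its jumps.
- **(F2)** If $(d,y)$ is optimal at $(z,x)$, $(d,\tilde y)$ is optimal at $(z,\tilde x)$ and $x<\tilde x$, then $y\le\tilde y$. This follows from Assumption 1.
- **(F3)** $V$ is convex in $\theta$, and the $m_i$ of an optimal strategy are subgradients. Adding a suitable multiple of $x^2+\theta_i^2$ makes $V$ convex in $(x,\theta_i)$.

### 3.2 Proof of the criterion

Let $S(\theta)$ be the set of states $(z',y)$ such that some $(d,y)$ is optimal at some $(z,x)$ and $P(z'\mid z,d)>0$. This set is compact, and optimal paths lie in it from date 1 onward.

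**Claim 1** *For almost every $\theta$ the following hold.*

1. *At every jump $(z,x)$, the stock $x$ is interior and two optimal actions have different values of $F^\theta_x$.*
2. *$S(\theta)$ contains no jump.*
3. *For each $i$ and $\varepsilon>0$, only finitely many states have two optimal strategies whose values of $m_i$ differ by at least $\varepsilon$.*

**Proof.** Fix $z$, $i$, rationals $q<q'$, and a closed rational interval $J\subset X$ with $\|\varphi_i\|_{C^1}|J|\le(q'-q)/2$. Fix all coordinates of $\theta$ except $s=\theta_i$. Let $T$ be the set of $(x,s)$, with $x\in J$, at which one optimal strategy has $m_i\le q$ and another has $m_i\ge q'$.

Take $(x,s)$ and $(\tilde x,\tilde s)$ in $T$ with $s\le\tilde s$. Choose $\mathbf a$ optimal at the first point with $m_i\ge q'$, and $\tilde{\mathbf a}$ optimal at the second with $m_i\le q$. Let $\Delta$ be the payoff of $\mathbf a$ minus that of $\tilde{\mathbf a}$, as a function of the initial stock and $\theta_i$. We have $\Delta(x,s)\ge0\ge\Delta(\tilde x,\tilde s)$, and $\Delta(x,\cdot)$ has slope at least $(q'-q)/2$. Therefore

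$$\tfrac12(q'-q)(\tilde s-s)\le|x-\tilde x|\,\max|\Delta_x(\cdot,\tilde s)|, \tag{3}$$

where the maximum is over stocks between $x$ and $\tilde x$. Thus $T$ is the graph of a Lipschitz function $s=\zeta(x)$ on a closed subset of $J$.

The derivative $\Delta_x$ is the difference between the values of $F^\theta_x$ at the two first actions. Suppose all optimal actions at a point of $T$ share one value of $F^\theta_x$. By (F1) and (3), $\zeta$ then has derivative zero there, relative to its domain.

By the area formula for Lipschitz functions, almost every $s$ has finitely many preimages under $\zeta$, none of which is such a point or an endpoint of $X$. By Fubini's theorem, this holds for almost every $\theta$ and all the countably many choices of $(z,i,q,q',J)$. The exceptional sets are analytic, and hence measurable. Item 3 follows because $m_i$ is bounded.

For item 1, take two optimal actions at $(z,x)$. Use each in a stationary optimal policy. The first strategy takes its action at $(z,x)$ at date 0, and the second never takes that action at $(z,x)$. Their discounted occupation measures differ, so some $m_i$ differs by the Stone–Weierstrass theorem. The jump therefore lies in one of the sets $T$, which gives item 1.

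For item 2, suppose $(z',y)\in S(\theta)$ is a jump. By item 1, $y$ is interior, and $V(z',\cdot)$ is touched from below at $y$ by two smooth functions with different slopes. Every other $V(z'',\cdot)$ is touched from below at $y$ by at least one smooth function. So the objective in (2) that $y$ maximizes is touched from below at $y$ by a function with a convex kink. Such a point is not a maximizer. ■

Call $\theta$ *typical* if it satisfies Claim 1. For typical $\theta$, an optimal strategy is determined by its first action. Every jump is a kink of $V$, so the jumps are countable and are true discontinuities of the policy.

**Definition 2** *A system of cells for $\theta$ is a finite family of disjoint sets $\{z\}\times[\underline x,\bar x]$ whose union $Y$ contains $S(\theta)$, and on each of which the optimal discrete choice is unique and constant. A gap is the open interval between two consecutive cells with the same $z$.*

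An optimal strategy that starts in $Y$ stays in $Y$. Its *$k$-itinerary* lists the cells it visits at dates $0,\dots,k$ along all histories. Let $I_k$ be the number of such itineraries. A *word* of length $k$ is the sequence of cells visited at dates $0,\dots,k-1$ along a single history.

Let $v$ be a word of length $k$, and let $\gamma$ be a gap in a discrete state that can follow $v$. A *split of type $(v,\gamma)$* is a pair of optimal strategies from one state of $Y$ such that:

- they have the same $(k-1)$-itinerary, which contains $v$;
- their date-$k$ stocks after $v$ lie on opposite sides of $\gamma$.

**Claim 2** *Let $\theta$ be typical and $k\ge1$. There are $I_k-I_{k-1}$ splits with words of length $k$ and pairwise different types. For those that start in the same cell, the intervals between the two date-1 stocks have disjoint interiors.*

**Proof.** Identify an optimal strategy from a given cell with its pair $(x_0,x_1)$. By (F1) and (F2), these pairs form a compact chain in the componentwise order. By (F2) and uniqueness on $S(\theta)$, two strategies that have visited the same cells along a history choose their next stocks in the order of the chain.

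Cells are intervals. The strategies with a given $k$-itinerary therefore form a compact order interval of the chain. Over all initial cells, exactly $I_k-I_{k-1}$ pairs of adjacent order intervals share a $(k-1)$-itinerary.

For each such pair, take the last element of the lower interval and the first element of the upper one. They have the same $x_0$, since otherwise an optimal strategy from an intermediate stock would lie between them. They thus form a split of some type $(v,\gamma)$. The stock after $v$ is monotone along the chain and crosses $\gamma$ at most once, so no type repeats. The last statement follows from the order of the chain. ■

The next claim constructs a direction in which a non-monotone problem has increasing differences.

**Claim 3** *Let $\theta^0$ be typical, with $\beta^j\Lambda_j(\theta^0)<1$ for some $j$. There are a convex open neighborhood $U$ of $\theta^0$, a system of cells with the same discrete choices for all $\theta\in U$, and a function $\psi(z,x)$, polynomial in $x$, with the following property. If $\theta,\tilde\theta\in U$ and $F^{\tilde\theta}=F^\theta+s\psi$ with $s>0$, then*

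$$(V^{\tilde\theta}-V^\theta)(z,x')-(V^{\tilde\theta}-V^\theta)(z,x)\ \ge\ \tfrac s2\,(x'-x) \tag{4}$$

*for all $(z,x),(z,x')\in Y$ with $x<x'$.*

**Proof.** *Part 1: The cells.* At $\theta^0$, the states with a unique optimal discrete choice form a relatively open set containing $S(\theta^0)$. Finitely many of its components meet $S(\theta^0)$. Call them *blocks*. The discrete choice is constant on each block.

Let $O$ be the set of states in blocks from which all optimal strategies visit the same blocks at dates $0,\dots,j$ along every history. By (F1), $O$ is open and this list of blocks is constant on each component of $O$. By Claim 1, $O$ contains $S(\theta^0)$.

In each of the finitely many components that meet $S(\theta^0)$, choose a closed interval that contains this part of $S(\theta^0)$ in its interior relative to $X$. Choose its endpoints so that they are not jumps. These intervals are the cells, and we let $M$ be their number.

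By (F1), we can choose $U$ so that two things hold for every $\theta\in U$. The cells remain a system of cells, with the same discrete choices. Optimal strategies from their endpoints visit the same blocks through date $j$ as they do at $\theta^0$.

*Part 2: A comparison principle.* Fix $\theta\in U$, and let $\sigma(z,x)$ be the largest optimal next stock. For a bounded function $\psi$ on $Y$, let $g$ be its expected discounted sum under this policy:

$$g(z,x)=\psi(z,x)+\beta\sum_{z'}P(z'\mid z,d)\,g(z',\sigma(z,x)), \tag{5}$$

where $d$ is the choice made in the cell. Suppose $\psi$ is nondecreasing on each cell and $g$ has a nonnegative increment across each gap. We show that $g$ is nondecreasing in $x$ on $Y$.

Take $(z,x),(z,x')\in Y$ with $x<x'$. The *pieces of generation 0* are the nonempty intersections of $\{z\}\times[x,x']$ with the cells. To form the children of a piece, apply $\sigma$ to its endpoints and take the interval between the images. Then intersect this interval with the cells of each possible next discrete state. A piece of generation $k$, counted together with its ancestry, determines a string and hence a weight. Iterating (5) and dropping the nonnegative increments gives

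$$g(z,x')-g(z,x)\ \ge\ \beta^k\sum_{\text{generation }k}(\text{weight})\times(\text{increment of }g\text{ over the piece}). \tag{6}$$

We make two observations about this sum.

First, at most $M(k+1)$ pieces share a string. By (F2) and induction, such pieces can be ordered so that each ends no later than the next begins. Their image intervals are ordered in the same way, so each gap lies in at most one of them. One generation therefore adds at most $M$ pieces.

Second, any $j$ consecutive steps of the string are counted in $\Lambda_j(\theta^0)$. To see this, take a piece and follow the two optimal paths from the endpoints of its cell. These paths lie in a common block at each of the next $j$ dates. Every cell between them lies in that block and has the same discrete choice. By (F2) and induction, the descendants of the piece stay between the two paths and follow their string.

When $j$ divides $k$, the right side of (6) is thus at least

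$$-2\|g\|_\infty\,M(k+1)\,\big(\beta^j\Lambda_j(\theta^0)\big)^{k/j}.$$

This tends to zero, so $g$ is nondecreasing.

*Part 3: The direction.* Work at $\theta^0$ with functions $\psi$ that are constant on each cell. Map such a $\psi$ to the increments of $g$ across all gaps, together with the value of $g$ at the leftmost point of $Y$ for each $z$ that has a cell. This is a linear map from $\mathbb R^M$ to $\mathbb R^M$.

If $\psi$ is in its kernel, Part 2 applied to $\psi$ and $-\psi$ gives $g=0$. Then $\psi=0$ by (5). The map is therefore onto.

We can thus take $\psi$ equal to $x$ plus a constant on each cell, with constants chosen so that $g$ rises by 2 across every gap. Approximate $\psi$ in $C^1(Y)$ by a polynomial for each $z$, keeping $\psi_x\ge\frac12$ on $Y$ and all gap increments above 1. The optimal strategies from cell endpoints are unique at $\theta^0$. By (F1), we may shrink $U$ so that the gap increments exceed 1 throughout $U$.

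For $\theta\in U$, Part 2 shows that $g$ is nondecreasing. Equation (5) and the gap increments then give $g(z,x')-g(z,x)\ge(x'-x)/2$ on $Y$. By (F3), $g$ is a subgradient of $V$ in the direction $\psi$. Integrating from $\theta$ to $\tilde\theta$ gives (4). ■

**Claim 4** *In the setting of Claim 3, let $E(v,\gamma)$ be the set of $\theta\in U$ that have a split of type $(v,\gamma)$. There is a constant $K_1$ such that $\mathbb P(E(v,\gamma))\le K_1\lambda^k$ for every $k$, every word $v$ of length $k$ and every gap $\gamma$.*

**Proof.** The set $E(v,\gamma)$ is closed in $U$, and $\psi$ is a finite combination of the $\varphi_i$. By Fubini's theorem, it suffices to bound the length of its intersection $E$ with each line $F^\theta+s\psi$. For each $s\in E$ select a split, and let $\xi(s)$ be its initial stock.

Take $s<\tilde s$ in $E$. Let $(x_t)$ be the strategy of the split at $s$ that ends above $\gamma$. Let $(\tilde x_t)$ be the strategy of the split at $\tilde s$ that ends below $\gamma$. Then $x_k>\tilde x_k$ after $v$.

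*Part 1: $\xi$ is strictly decreasing.* If $x_0\le\tilde x_0$, there is a date along $v$ with $x_t\le\tilde x_t$ and $x_{t+1}>\tilde x_{t+1}$. Both strategies make the same discrete choice at that date. Add their two optimality inequalities from (2) and use (4). Since $\psi$ does not depend on the next stock,

$$\big[F^\theta(x_t,x_{t+1})-F^\theta(x_t,\tilde x_{t+1})\big]-\big[F^\theta(\tilde x_t,x_{t+1})-F^\theta(\tilde x_t,\tilde x_{t+1})\big]\ge\tfrac\beta2(\tilde s-s)(x_{t+1}-\tilde x_{t+1}).$$

The right side is positive, while the left side is nonpositive by Assumption 1. Hence $\xi(s)>\xi(\tilde s)$.

*Part 2: A bound for a common itinerary.* Suppose the two splits have the same $(k-1)$-itinerary $\tau$. Write $\mathbf y$ and $\tilde{\mathbf y}$ for the vectors of date-$k$ stocks of the two strategies, indexed by date-$(k-1)$ histories. Put $\mu=\mathbb E(x_k-\tilde x_k)^+>0$.

Let $A_s(x,\mathbf y)$ be the best expected discounted payoff over dates $0,\dots,k-1$, given the initial stock $x$ and the final stocks $\mathbf y$. In this problem the discrete choices are those of $\tau$, and the intermediate stocks are confined to the cells of $\tau$. Let $\Phi_s(\mathbf y)=\beta^k\,\mathbb EV^s(z_k,x_k)$, where $V^s$ is the value function at $s$.

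Optimality of the two strategies gives

$$A_s(x_0,\mathbf y)-A_s(x_0,\mathbf y\wedge\tilde{\mathbf y})+\Phi_s(\mathbf y)-\Phi_s(\mathbf y\wedge\tilde{\mathbf y})\ge0, \tag{7}$$

$$A_{\tilde s}(\tilde x_0,\mathbf y\vee\tilde{\mathbf y})-A_{\tilde s}(\tilde x_0,\tilde{\mathbf y})+\Phi_{\tilde s}(\mathbf y\vee\tilde{\mathbf y})-\Phi_{\tilde s}(\tilde{\mathbf y})\le0. \tag{8}$$

By (4), the difference of the $\Phi$ terms in (8) exceeds that in (7) by at least $\beta^k(\tilde s-s)\mu/2$.

To compare the $A$ terms, take maximizers for $A_s(x_0,\mathbf y)$ and $A_{\tilde s}(x_0,\tilde{\mathbf y})$ and replace them by their meet and join. The payoff is supermodular and $\psi$ increases on each cell, so

$$A_{\tilde s}(x_0,\mathbf y\vee\tilde{\mathbf y})-A_{\tilde s}(x_0,\tilde{\mathbf y})\ \ge\ A_s(x_0,\mathbf y)-A_s(x_0,\mathbf y\wedge\tilde{\mathbf y}). \tag{9}$$

Assumption 3 applies to the problem defining $A_{\tilde s}$, with degenerate intervals at date $k$. By the envelope theorem, the derivative of $A_{\tilde s}$ in the final stock after a history $h$ is $\beta^{k-1}\Pr(h)F^\theta_y(x_{k-1},x_k)$. Replacing $x_0$ by $\tilde x_0$ therefore changes the left side of (9) by at most $\beta^{k-1}bK\lambda^{k-1}(x_0-\tilde x_0)\mu$. Combining these estimates and dividing by $\mu$,

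$$\tilde s-s\ \le\ \frac{2bK}{\beta\lambda}\,\lambda^k\,\big(\xi(s)-\xi(\tilde s)\big). \tag{10}$$

*Part 3: Adding up.* Partition $E$ into finitely many Borel sets $E_\tau$, and select on $E_\tau$ splits with itinerary $\tau$. By Part 1, the sets $\xi(E_\tau)$ are disjoint Borel subsets of $[0,1]$. By (10), $|E_\tau|\le\frac{2bK}{\beta\lambda}\lambda^k|\xi(E_\tau)|$. Summing over $\tau$ gives $|E|\le\frac{2bK}{\beta\lambda}\lambda^k$. ■

We can now prove the main result.

**Theorem 1** *Let Assumptions 1 to 3 hold with $n\lambda<1$. For almost every $\theta$, the following are equivalent:*

*(a) the policy has finitely many jumps;*

*(b) only finitely many plans are optimal;*

*(c) $\beta^k\Lambda_k<1$ for some $k\ge1$.*

**Proof.** We consider only typical $\theta$.

*Part 1: (a) implies (b), and (b) implies (c).* On an interval without jumps, the optimal strategy is unique and continuous, so its plan is constant. From a jump, an optimal strategy moves to states that are not jumps. This gives (b). Under (b), $\Lambda_k$ is bounded, which gives (c).

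*Part 2: (b) implies (a).* Suppose there are infinitely many jumps. By Assumption 3, distinct optimal strategies from one state have distinct plans. We can therefore find distinct jumps $(z,x^l)\to(z,x)$ at which the same two plans are optimal.

By Assumption 3, the corresponding strategies converge to two distinct optimal strategies from $(z,x)$. By item 2 of Claim 1, these limits have different first actions and never return to $(z,x)$. Their occupation measures differ, so some $m_i$ differs. That difference stays bounded away from zero at $(z,x^l)$ for large $l$, contradicting item 3 of Claim 1.

*Part 3: (c) implies (b) almost surely.* Countably many of the neighborhoods $U$ from Claim 3 cover the typical $\theta$ that satisfy (c). Fix one of them. If $I_k(\theta)$ is bounded in $k$, finitely many plans are optimal from $Y$. Every optimal path is in $Y$ at date 1, so (b) follows. It remains to show that $I_k$ is bounded for almost every $\theta\in U$.

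Let $\mathcal W_k(\theta)$ be the set of words of length $k$. Subwords of words are words, so the limit

$$H(\theta)=\lim_{k\to\infty}k^{-1}\log|\mathcal W_k(\theta)|$$

exists and lies in $[0,\log M]$. By Assumption 2,

$$|\mathcal W_{k+1}(\theta)|\le Kn^kI_k(\theta). \tag{11}$$

Put $\eta=-\frac13\log(n\lambda)>0$. Fix any $\theta^1\in U$, and write $H_1=H(\theta^1)$. Choose $N$ with $|\mathcal W_N(\theta^1)|\le e^{(H_1+\eta)N}$. By (F1), $\mathcal W_N(\theta)\subset\mathcal W_N(\theta^1)$ for all $\theta$ in some neighborhood $U'\subset U$ of $\theta^1$. Cutting words into segments of length $N$ shows that only $O(e^{(H_1+\eta)k})$ words of length $k$ occur anywhere in $U'$.

By Claim 4, the number of types of split with words of length $k$ has integral $O(e^{(H_1+\eta)k}\lambda^k)$ over $U'$. Markov's inequality, the Borel–Cantelli lemma and Claim 2 now show that, for almost every $\theta\in U'$ and all large $k$,

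$$I_k-I_{k-1}\le\big(e^{H_1+2\eta}\lambda\big)^k .$$

[Case I] If $e^{H_1+2\eta}\lambda<1$, the integers $I_k$ are eventually constant.

[Case II] Otherwise, (11) gives $H(\theta)\le\log n+H_1+2\eta+\log\lambda=H_1-\eta$.

For each integer $m\ge0$, let $B_m$ be the set of $\theta\in U$ with $I_k$ unbounded and $m\eta\le H(\theta)<(m+1)\eta$. If $\theta^1\in B_m$, then in both cases almost every $\theta\in U'$ lies outside $B_m$. Countably many such neighborhoods cover $B_m$, so $B_m$ is null. Hence $I_k$ is bounded almost everywhere in $U$. ■

### 3.3 Verifying the condition

**Proposition 1** *Let Assumptions 1 to 3 hold.*

1. *Suppose $z$ consists of an exogenous shock and a deterministically updated record of past choices. If at most $r_k$ choice sequences of length $k$ are feasible from each $z_0$ along each shock path, and $\beta^kr_k\to0$, then (c) holds for every $\theta$. This is so if the number of switches is bounded.*
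2. *If the transitions $P$ are deterministic, then (a), (b) and (c) hold for almost every $\theta$.*
3. *Condition (c) persists under sufficiently small uniform changes in the payoff.*

**Proof.** For item 1, note that $\Lambda_k\le|Z|r_k$, and that $r_k$ can be taken polynomial in $k$ when the number of switches is bounded. For item 3, (F1) shows that a sufficiently small change creates no new optimal string of a given length.

For item 2 we may take $n=1$, so by Theorem 1 it suffices to prove (c). By (F3), $V$ plus a quadratic is convex and Lipschitz in $(x,\theta_i)$. Its mixed second derivative is therefore a finite measure. For almost every $\theta$, it follows that $\partial V/\partial\theta_i$ agrees for almost every $x$ with a function of bounded variation.

For typical $\theta$ and away from the countably many jumps, this derivative is the value of $m_i$ under the unique optimal strategy. It is continuous on that set, so it has bounded variation there. Fix a typical $\theta$ with this property for all $i$. For any polynomial $\psi(x)$, the discounted sum $g_\psi$ of $\psi$ along optimal paths then has bounded variation on $S(\theta)$.

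Take a system of cells as in Part 1 of the proof of Claim 3, which did not use (c). Choose $L$ with $\beta^{-L}\ge4/(1-\beta)$. Consider a split from Claim 2 with $k>L$. Its two paths share their discrete states and satisfy $x_t\le x'_t$ for $t\le k$, and they lie in different cells at date $k$. The policy is continuous on the compact set $S(\theta)$. Hence $x'_{k-L}-x_{k-L}\ge\rho$ for some $\rho>0$ that does not depend on $k$ or on the split.

Applying Bernstein approximation to ramps, choose finitely many nondecreasing polynomials $\psi:X\to[0,1]$ such that one of them rises by at least $\frac12$ over each interval of length $\rho$. For one of these,

$$g_\psi(z_1,x_1')-g_\psi(z_1,x_1)\ \ge\ \tfrac12\beta^{k-L-1}-\frac{\beta^k}{1-\beta}\ \ge\ \beta^k .$$

Each split in Claim 2 consists of two consecutive elements of a chain, and splits for different $k$ are different pairs. So the intervals $(x_1,x_1')$ arising from one initial cell are disjoint, over all $k$. Bounded variation gives $\sum_k\beta^k(I_k-I_{k-1})<\infty$, and hence $\beta^kI_k\to0$. Since $\Lambda_k\le I_k\sum_z|D(z)|$, condition (c) follows. ■

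### 3.4 Supermodular problems and the threshold

When discrete choices and stocks are complements, one cost parameter can replace the random series, and smoothness is not needed.

Let $z$ be an exogenous Markov chain satisfying Assumption 2, and let $d\in\{0,1\}$. Require $(x,y)\in\Omega_z$, where $\Omega_z$ is a closed sublattice of $X^2$ that offers some $y$ for every $x$. The payoff is

$$G(z,x,y)+d\,\big(f(z,x,y)-\delta\big).$$

**Assumption 4** *The functions $G$ and $G+f$ are continuous and supermodular in $(x,y)$. The function $f$ is nondecreasing and $\ell$-Lipschitz in each of $x$ and $y$. For every plan, with values in $[0,1]$ allowed, the best feasible stocks are unique, and $x_t$ is $K\lambda^t$-Lipschitz in $x_0$.*

**Theorem 2** *Let Assumptions 2 and 4 hold with $n\lambda<1$. For a given $z$, let $N(\delta)$ be the number of jumps $(z,x)$. Then*

$$\int_{\mathbb R}N(\delta)\,d\delta\ \le\ \frac{2\ell K^2}{1-n\lambda}.$$

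*In contrast, for each integer $n\ge2$ there is a problem satisfying these assumptions with $n\lambda=1$ in which $N(\delta)=\infty$ for almost every $\delta\in(0,1)$.*

**Proof.** Let $Q(\pi,x)$ be the best payoff under plan $\pi$ from stock $x$, before subtracting the cost. Taking meets and joins of maximizers shows that $Q$ is supermodular in $\pi$.

Let $\pi$ be optimal at $(x,\delta)$ and $\tilde\pi$ at $(\tilde x,\tilde\delta)$. Suppose they agree before date $k$, and that $\mu=\mathbb E\sum_t\beta^t(\pi_t-\tilde\pi_t)^+$ is positive. Optimality and supermodularity give

$$Q(\pi\vee\tilde\pi,x)-Q(\tilde\pi,x)\ge Q(\pi,x)-Q(\pi\wedge\tilde\pi,x)\ge\delta\mu,$$

$$Q(\pi\vee\tilde\pi,\tilde x)-Q(\tilde\pi,\tilde x)\le\tilde\delta\mu .$$

Along the segment from $\tilde\pi$ to $\pi\vee\tilde\pi$, the envelope theorem shows that $Q$ has derivative

$$\mathbb E\sum_{t\ge k}\beta^t(\pi_t-\tilde\pi_t)^+f(z_t,x_t,x_{t+1}).$$

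This expression is $2\ell K\lambda^k\mu$-Lipschitz in the initial stock. Hence

$$\delta-\tilde\delta\le2\ell K\lambda^k|x-\tilde x|. \tag{12}$$

Fix a date-$k$ history $h$. Consider the points $(x,\delta)$ at which two optimal plans agree before date $k$ and differ at $h$. Applying (12) with $k=0$ shows that these points form the graph of a function $\delta_h(x)$.

Partition the domain of $\delta_h$ into finitely many Borel sets according to the common choices before date $k$. On each set, $\delta_h$ is $2\ell K\lambda^k$-Lipschitz by (12). The area formula gives

$$\int\#\{x:\delta_h(x)=\delta\}\,d\delta\le2\ell K\lambda^k .$$

At every jump two distinct plans are optimal, so every jump is counted for some $h$. Summing over the at most $Kn^k$ histories of each date proves the bound. Application 3 proves the last statement. ■

## 4 Conclusion

For smooth problems with one stock, a positive cross-derivative and $n\lambda<1$, we have answered the question of Dobrescu and Shanker (2022) for almost every payoff. The policy has finitely many jumps, with sizes therefore bounded away from zero, exactly when $\beta^k\Lambda_k<1$ for some $k$. In supermodular binary-choice problems, $n\lambda<1$ alone suffices for almost every cost, and the inequality cannot be weakened.

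Three limits remain. We do not know whether condition (c) can fail with positive probability when $n\lambda<1$, shocks are present and switching is unlimited. Our example at the threshold uses a constrained transition, so it establishes sharpness for Theorem 2 but not for the smooth class of Theorem 1. Finally, a persistent stock or a fine shock grid violates $n\lambda<1$, and our results give no finiteness guarantee for such models. Application 3 shows that discounting, stability and monotonicity are not enough to supply one.
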